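\documentclass[3p,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Hcl}{\mathcal{H}^{cl}_\tau}
\newcommand{\Az}{\mathcal{A}_{\mathbf 0}}

\begin{document}

\begin{frontmatter}

\title{{\bf Reset control systems: a short proof of a corrected eigenvalue criterion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ba\~nos and Barreiro state that one eigenvalue decides the stability of a time-regularized reset control system with a zero-crossing resetting law, provided that its angle map has a globally attracting periodic sink. An explicit example shows that the statement is false as printed. A condition is missing: solutions that postpone infinitely many resets must converge. This condition is necessary for asymptotic stability, and it holds trivially when no reset can be postponed, as the original proof takes for granted. With it, the criterion is proved by one elementary compactness argument, for a Hurwitz base system or bounded reset intervals and for solutions starting at an after-reset state. Every direction must be attracted by a periodic orbit, but no continuity, differentiability or sink property is needed. For arbitrary initial states, the assumption on the flow is replaced by the convergence of solutions that never jump, which is also necessary.
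\end{abstract}

\end{frontmatter}

{\em Notation}: $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces. $\Id$ is an identity matrix, the letter $I$ being reserved for the reset interval map. $S^{m-1}$ is the unit sphere of $\R^m$. The interval $[\tau_m,\infty]$ has its usual compact topology. All references to statements of \cite{BB} are to its arXiv version.

\section{Introduction}

A reset controller sets part of its state to zero when the control error changes sign. The idea goes back to Clegg (\cite{Clegg}) and to Krishnan and Horowitz (\cite{KH}), and one way of studying the resulting loop is to sample it just after each reset (\cite{BCB}). Ba\~nos and Barreiro (\cite{BB}) carried this method over to hybrid inclusions. They obtain a homogeneous map $g$, whose action on directions is the {\em angle map} $\varPi_g$. Their main stability result, \cite[Prop.~4.2]{BB}, assumes that a periodic orbit of $\varPi_g$ is a sink attracting the whole sphere. It asserts that a point $\p$ of the orbit is an eigenvector of the transition matrix over one period, and that the system is asymptotically stable, then globally so, if and only if the eigenvalue satisfies $|\lambda_\p|<1$. An extension to finitely many periodic orbits is stated in \cite[Cor.~4.3]{BB}.

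The aim of this work is a simpler proof of this criterion. It must be said at the outset that {\em the sufficiency part is false as printed} (Prop.~\ref{prop:counter}), so that what is proved here is a corrected statement. A solution of the hybrid system can sometimes let an enabled reset pass and jump later. The proof of \cite[Prop.~4.1]{BB}, on which the criterion rests, leaves this out by identifying the samples of every solution with an orbit of $g$. Discarding the other solutions is no remedy: the proof of \cite[Prop.~4.2]{BB} also needs contraction to begin after a number of resets independent of the initial state, and this can fail.

The correction is to ask that solutions which postpone infinitely many resets converge (Condition~B below). Where every solution follows $g$, this asks nothing, and the original equivalence is recovered in full. In general it is a consequence of asymptotic stability, so that no asymptotically stable system is lost by imposing it.

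The argument of \cite{BB} goes through an equivalence theorem with a discrete-time system, the continuity of the reset interval at $\p$, an orthogonal decomposition of the state and a perturbation estimate for the transition matrix. It is written out for period one. Here these steps are replaced by a single fact, used twice: a limit of sequences of resets is again a sequence of resets. All periods and any number of periodic orbits are handled together, and the differentiability and sink hypotheses are dropped.

Several ingredients are not new. The model, the angle map, the necessity argument and the use of ratios of successive norms come from \cite{BB}; angle maps are also used in event-triggered control (\cite{GM,RT}). Prop.~\ref{prop:limit} is an elementary instance of the sequential compactness of hybrid solutions (\cite[Ch.~6]{GST}). The passage from convergence to an exponential bound is a known argument for homogeneous systems: see \cite[Sec.~3]{Simpson} and \cite[App.~C]{DLMP} for continuous maps, and \cite{TT,GT} for related theory of inclusions. For continuous homogeneous maps, \cite[Th.~4.2]{Simpson} gives a stability criterion in terms of the ergodic measures of the angle map, but $g$ is in general discontinuous. None of these results is invoked in the proofs below.

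\subsection{Background: solutions and stability}

Solutions are understood as in \cite{GST}. They depend on the time $t$ and the number of jumps $j$. They may flow in the flow set and jump from the jump set, and where both are possible either choice is allowed. A closed set is {\em stable} if, for each $\varepsilon>0$, all solutions starting close enough to it stay within distance $\varepsilon$ of it. It is {\em attractive} if all maximal solutions starting close enough converge to it as $t+j\to\infty$, and {\em asymptotically stable} if it has both properties. The word {\em global} means that convergence holds for all the initial states under consideration.

\subsection{Organization of the manuscript}

Section 2 describes the solutions by their sequences of resets and gives the compactness property. The criterion is proved in Section 3.1 and extended to arbitrary initial states in Section 3.2. Sections 3.3 and 3.4 are not needed for the proof: they contain an application and the counterexample.

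\section{The closed-loop system and its reset sequences}

Let $A\in\R^{n\times n}$ be the state matrix of the base closed loop, $C\x$ the scalar error, and $\tau_m>0$ the minimum dwell-time. A reset keeps the first $m=n-n_\rho$ coordinates of $\x$ and zeroes the others. Its matrix is $A_R=JJ^\top$, where $J\z=(\z,\mathbf 0)$ for $\z\in\R^m$. Without exogenous inputs, the system of \cite{BB} has state $(\x,q,\tau)\in\R^n\times\{1,-1\}\times[0,\infty)$ and reads
\begin{equation}
\Hcl:\left\{
\begin{array}{llll}
\dot\x=A\x, & \dot q=0, & \dot\tau=1, & \text{if } qC\x\le0 \text{ or } \tau\le\tau_m,\\[2pt]
\x^+=A_R\x, & q^+=-q, & \tau^+=0, & \text{if } qC\x\ge0 \text{ and } \tau\ge\tau_m.
\end{array}\right.
\label{eq:H}
\end{equation}
Stability refers to $\Az=\{\mathbf 0\}\times\{1,-1\}\times[0,\infty)$, the distance to which is $\|\x\|$.

\subsection{Admissible reset intervals}

Put $\Phi(t)=J^\top e^{At}J$, $\Phi(\infty)=0$, and $e_\z(t)=Ce^{At}J\z$. An interval length $\tau\in[\tau_m,\infty]$ is {\em admissible} for $\z$ if
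\begin{equation}
e_\z(t)\le0 \ \text{ for } \tau_m<t<\tau, \qquad\text{and}\qquad e_\z(\tau)\ge0 \ \text{ if } \tau<\infty.
\label{eq:adm}
\end{equation}
By \eqref{eq:H}, these are exactly the possible first jump times of a maximal solution from $(J\z,1,0)$, where $\infty$ means that there is no jump. A {\em reset sequence} is a sequence $(\z_j,\tau_j)_{j\ge0}$ such that
\[
\tau_j \text{ is admissible for } \z_j, \qquad \z_{j+1}=-\Phi(\tau_j)\z_j .
\]
It is said to tend to zero if $\z_j\to\mathbf 0$. Deleting initial terms, or multiplying all the $\z_j$ by one positive number, gives another reset sequence. By induction on $j$, the maximal solutions from $(J\z_0,1,0)$ are precisely those given by
\begin{equation}
\x(t,j)=(-1)^je^{A(t-t_j)}J\z_j,\qquad q(t,j)=(-1)^j,\qquad t_j\le t\le t_{j+1},\ t<\infty,
\label{eq:sol}
\end{equation}
for some reset sequence, where $t_0=0$, $t_{j+1}=t_j+\tau_j$, and the timer equals $t-t_j$.

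The smallest admissible interval and the corresponding step are the maps of \cite{BB}:
\[
I(\z)=\min\{\tau\ge\tau_m: e_\z(\tau)\ge0\},\qquad g(\z)=-\Phi(I(\z))\z,
\]
with $\min\emptyset=\infty$. Step $j$ of a reset sequence is {\em delayed} if $\z_j\neq\mathbf 0$ and $\tau_j>I(\z_j)$. This can happen only if the error vanishes at time $I(\z_j)$ and does not become positive immediately afterwards.

\vspace{0.3cm}
\noindent{\em Assumption A}:
\begin{itemize}
\item Initial states are after-reset states $(J\z_0,1,0)$.
\item There are $K\ge1$ and $\sigma>0$ such that, whenever $\tau$ is admissible for $\z$,
\begin{equation}
\|e^{At}J\z\|\le Ke^{-\sigma t}\|\z\|\qquad\text{for all finite } t\in[0,\tau].
\label{eq:flow}
\end{equation}
\end{itemize}

Inequality \eqref{eq:flow} holds if $A$ is Hurwitz. It also holds if the admissible intervals of nonzero states are bounded by some $\Delta_M$, with $\sigma=1$ and $K=e^{(\|A\|+1)\Delta_M}$. Thus it covers the standing assumption of \cite{BB} in the form used in the proofs there. (In \cite{BB}, $\Delta_M$ is introduced as a bound on $I$ and used as a bound on the time between jumps. The two agree in the absence of delays.) In particular, every reset sequence satisfies
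\begin{equation}
\|\z_{j+1}\|\le Ke^{-\sigma\tau_j}\|\z_j\|\le K\|\z_j\|.
\label{eq:step}
\end{equation}

\subsection{Limits of reset sequences}

\begin{proposition}\label{prop:limit}
Under Assumption A, every sequence of reset sequences with $\|\z_0\|=1$ has a subsequence that converges, term by term, to a reset sequence.
\end{proposition}

\begin{proof}
By a diagonal argument, pass to a subsequence along which $\z_0$ converges in $S^{m-1}$ and each $\tau_j$ converges in $[\tau_m,\infty]$. Suppose that $\z_j\to\z$ and $\tau_j\to\tau$ along it. The inequalities \eqref{eq:adm} pass to the limit, so $\tau$ is admissible for $\z$. Also $\z_{j+1}\to-\Phi(\tau)\z$, by continuity if $\tau<\infty$ and by \eqref{eq:step} if $\tau=\infty$. Induction on $j$ ends the proof. $\Box$
\end{proof}

\section{Stability analysis}

\subsection{Stability based on periodic points of the angle map}

The angle map is $\varPi_g(\s)=g(\s)/\|g(\s)\|$. The only property required of it is the following.

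\vspace{0.3cm}
\noindent{\em Assumption P}: $\varPi_g$ is defined on all of $S^{m-1}$, and every direction is attracted by a periodic orbit. That is, for each $\s\in S^{m-1}$ there are a periodic point $\p$, of period $k$, and an integer $i\ge0$ such that $\varPi_g^{i+kj}(\s)\to\p$ as $j\to\infty$.
\vspace{0.3cm}

This is contained in the hypotheses of both Prop.~4.2 and Cor.~4.3 of \cite{BB}. For a point $\p$ of period $k$, the transition matrix of \cite{BB} is, since $A_R=JJ^\top$,
\[
M_\p=\Phi\big(I(\varPi_g^{k-1}(\p))\big)\cdots\Phi\big(I(\varPi_g(\p))\big)\,\Phi\big(I(\p)\big).
\]
As $I$ depends only on the direction, $g^k(\p)=(-1)^kM_\p\p$. By periodicity, $g^k(\p)=\|g^k(\p)\|\,\p$. This already gives the eigenvector part of the criterion:
\begin{equation}
M_\p\p=\lambda_\p\p,\qquad \lambda_\p=(-1)^k\|g^k(\p)\|,\qquad g^k(\p)=|\lambda_\p|\,\p .
\label{eq:eig}
\end{equation}
The condition missing from \cite{BB} is:

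\vspace{0.3cm}
\noindent{\em Condition B}: Every reset sequence with infinitely many delayed steps, if there is any, tends to zero.

\begin{proposition}\label{prop:main}
Under Assumptions A and P, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Az$ is attractive for $\Hcl$.
\item[(ii)] $|\lambda_\p|<1$ for every periodic point $\p$ of $\varPi_g$, and Condition B holds.
\item[(iii)] $\Az$ is globally asymptotically stable for $\Hcl$.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (iii) implies (i). If (i) holds, then by \eqref{eq:sol} and scaling every reset sequence tends to zero. This gives Condition B, and also $|\lambda_\p|<1$, because $g^{kj}(\p)=|\lambda_\p|^j\p$. It remains to deduce (iii) from (ii).

\vspace{0.2cm}
({\em Convergence}) Suppose that some reset sequence does not tend to zero. Then no $\z_j$ vanishes, and by Condition B only finitely many steps are delayed. After deleting initial terms, Assumption P gives $\z_{kj}/\|\z_{kj}\|\to\p$ for a point $\p$ of some period $k$. By \eqref{eq:step}, $\z_{kj}$ does not tend to zero either, and so
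\[
\mu:=\limsup_{j\to\infty}\frac{\|\z_{k(j+1)}\|}{\|\z_{kj}\|}\in[1,K^k].
\]
Apply Prop.~\ref{prop:limit} to the tails starting at $\z_{kj}$, divided by $\|\z_{kj}\|$, along indices $j$ for which the ratio tends to $\mu$. The first $k$ steps of the limit lead from $\p$ to $\mu\p$. Repeating these $k$ intervals forever gives a reset sequence through $\p,\mu\p,\mu^2\p,\dots$, which does not tend to zero. By Condition B none of the $k$ steps is delayed. Hence $\mu\p=g^k(\p)$, and $\mu=|\lambda_\p|<1$, a contradiction.

\vspace{0.2cm}
({\em Uniformity}) There is an $N$ such that every reset sequence has $\|\z_j\|\le\frac12\|\z_0\|$ for some $1\le j\le N$. Otherwise Prop.~\ref{prop:limit} would give a reset sequence with $\|\z_j\|\ge\frac12$ for all $j$, which has just been excluded. Restarting at each halving, and using \eqref{eq:step} in between, gives $\|\z_j\|\le K^N2^{-\lfloor j/N\rfloor}\|\z_0\|$. By \eqref{eq:sol} and \eqref{eq:flow}, every solution satisfies
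\begin{equation}
\|\x(t,j)\|\le K^{N+1}\,2^{-\lfloor j/N\rfloor}\,e^{-\sigma(t-t_j)}\,\|\x(0,0)\|.
\label{eq:exp}
\end{equation}
This proves stability. It also proves convergence, since along a maximal solution either $j\to\infty$, or $j$ is eventually constant and $t-t_j\to\infty$. $\Box$
\end{proof}

The statements of \cite{BB}, with Condition B added, follow at once.

\begin{corollary}\label{cor:BB}
Let Assumptions A and P and Condition B hold; the last is automatic if every solution resets at its first opportunity. Then $\Az$ is asymptotically stable if and only if $|\lambda_\p|<1$ for one point $\p$ of each periodic orbit, and in that case stability is global. In particular, if the orbit of $\p$ attracts the whole sphere, the test is $|\lambda_\p|<1$.
\end{corollary}

\begin{proof}
By \eqref{eq:eig} and homogeneity, $|\lambda_\p|=\prod_{i=0}^{k-1}\|g(\varPi_g^i(\p))\|$, which is the same for all points of an orbit. Now apply Prop.~\ref{prop:main}. $\Box$
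\end{proof}

\subsection{Arbitrary initial states}

In \cite{BB}, a general initial state is brought to the form $(J\z_0,1,0)$ by forced resets. These do not increase $\|\x\|$, so \eqref{eq:exp} gives global stability in that sense. If no reset is forced, the exact statement is as follows. It does not presuppose Assumption A.

\begin{corollary}\label{cor:global}
Under Assumption P, the set $\Az$ is globally asymptotically stable for all initial states in $\R^n\times\{1,-1\}\times[0,\infty)$ if and only if (ii) of Prop.~\ref{prop:main} holds and every maximal solution without jumps converges to $\Az$.
\end{corollary}

\begin{proof}
({\em only if}) The proof that (i) implies (ii) did not use \eqref{eq:flow}, and the last condition is part of global attractivity.

({\em if}) There is a $T>0$ such that every solution that flows during $[0,T]$ has $\|\x(t,0)\|\le\frac12\|\x(0,0)\|$ for some $t\le T$. Otherwise, for arbitrarily large $T$ there would be unit vectors $\mathbf v=q\x(0,0)$ with $Ce^{At}\mathbf v\le0$ on $(\tau_m,T)$ and $\|e^{At}\mathbf v\|\ge\frac12$ on $[0,T]$. A limit $\mathbf v$ of these would give a solution from $(\mathbf v,1,0)$ that flows forever and does not converge.

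Restarting at each halving shows that any flow of duration $t$ multiplies $\|\x\|$ by at most $2e^{\|A\|T}2^{-t/T}$. This gives \eqref{eq:flow}, and it bounds every solution up to its first jump. After that jump the state has the form $(J\z,1,0)$, up to the symmetry $(\x,q)\mapsto(-\x,-q)$ of \eqref{eq:H}, and \eqref{eq:exp} applies. $\Box$
\end{proof}

\subsection{A case study: the Horowitz reset controller}

Condition B can be checked by hand in the case study of \cite[Sec.~4.2]{BB}, where $m=2$, $\tau_m=1/4$, and
\[
A=\begin{pmatrix}-1&1&1\\-4&0&0\\-1&0&0\end{pmatrix},\qquad C=\begin{pmatrix}-1&0&0\end{pmatrix}.
\]
Along the flow from $J\z$, with $\z=(a,b)\ne\mathbf 0$ and $\omega=\sqrt{19}/2$,
\[
x_1(t)=e^{-t/2}\Big(a\cos\omega t+\frac{b-a/2}{\omega}\sin\omega t\Big),\qquad 5x_2=b+4(\dot x_1+x_1).
\]
The error $-x_1$ changes sign every $\pi/\omega$ time units. Admissible intervals are therefore at most $1/4+\pi/\omega<1.7$, and \eqref{eq:flow} holds. A step longer than $\tau_m$ ends at a time $t$ where $x_1=0$ and $\dot x_1<0$, and there
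\[
4|\dot x_1|=4e^{-t/2}\sqrt{5a^2-ab+b^2}>|b|,
\]
because $5a^2-ab+b^2\ge0.95\,b^2$ and $4e^{-0.85}\sqrt{0.95}>1$. So $x_2<0$, and the step ends on the open ray through $\p=(0,1)$. For $\p$ the only admissible interval is $\pi/\omega$. Hence $\p$ is a fixed point, no reset sequence has more than one delayed step, and Condition B holds.

The matrix $\Phi(1/4)\approx\left(\begin{smallmatrix}0.65&0.21\\-0.84&0.89\end{smallmatrix}\right)$ has nonreal eigenvalues, so no nonzero orbit of $-\Phi(1/4)$ stays in the half-plane where $I=\tau_m$. Every direction thus reaches $\p$, and Assumption P holds. Since $\lambda_\p=(1-4e^{-\pi/\sqrt{19}})/5\approx-0.189$, Corollary~\ref{cor:BB} gives global asymptotic stability from after-reset states. That restriction matters here: $\x\equiv(0,1,-1)$ gives a solution without jumps that does not converge.

\subsection{A case in which the eigenvalue test alone fails}

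\begin{proposition}\label{prop:counter}
There is a reset control system \eqref{eq:H}, with $A$ Hurwitz and $I$ bounded, such that:
\begin{enumerate}
\item $\varPi_g$ is defined on the whole sphere and has a fixed point $\p$, near which $I$ is constant and $\varPi_g$ is smooth. This point is a sink, it attracts the whole sphere, and $|\lambda_\p|<1$.
\item $\Az$ is not stable, even if only solutions from after-reset states and without delayed steps are admitted. If delayed steps are admitted, it is not attractive either.
\end{enumerate}
\end{proposition}

\begin{proof}
({\em The system}) Take $m=3$ and $\tau_m=1$, and put
\[
w_0=\tfrac12(t-1)(2-t),\qquad w_1=t(2-t),\qquad w_2=\tfrac12t(t-1),\qquad v=w_0+2w_2 .
\]
For $\z=(a,b,c)$ let $h(t)=-w_0a+w_1b+w_2c$, so that $h(0)=a$, $h(1)=b$ and $h(2)=c$. Define a matrix polynomial $F(t)$ by $-F(t)\z=(a',b',c')$, where
\begin{equation}
a'=-(1-\tfrac t2)\,h(t),\qquad b'=vb+w_1c,\qquad c'=vc-2w_2b+w_1\big(\tfrac c4-\tfrac a8\big).
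\label{eq:F}
\end{equation}
Then $F(t)=\sum_{i=0}^3F_it^i/i!$ with $F_0=\Id$. On $(\R^3)^4$ let $D$ be the shift $(\mathbf y_0,\mathbf y_1,\mathbf y_2,\mathbf y_3)\mapsto(\mathbf 0,\mathbf y_0,\mathbf y_1,\mathbf y_2)$, and let $U$ be the identity with its first block row replaced by $(F_0,F_1,F_2,F_3)$. Set
\[
A=UDU^{-1}-\tfrac1{10}\Id,\qquad C=(1,0,\dots,0).
\]
All the eigenvalues of $A$ equal $-1/10$. Since $UJ=J$, it follows that $\Phi(t)=e^{-t/10}F(t)$ and $e_\z(t)=e^{-t/10}(1-t/2)h(t)$.

This is a feedback loop of the kind considered in \cite{BB}. Indeed, write $A=\left(\begin{smallmatrix}A_p&C_r\\B_r&A_r\end{smallmatrix}\right)$ with $A_p$ scalar. The plant is $\dot x_p=A_px_p+u$, $y_p=-x_p$. The controller is $\dot\x_r=A_r\x_r+B_re$, $u=C_r\x_r$, with $e=-y_p$, and its last nine states are reset.

The factor $e^{-t/10}$ affects neither admissible intervals nor directions, and it is omitted while these are computed. There are two cases.
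\begin{itemize}
\item If $b\ge0$, then $I(\z)=1$ and the next state is $L\z=(-b/2,\ c,\ c/4-a/8)$.
\item If $b<0$, then $t=I(\z)\in(1,2]$ and $a'=0$. Either $t<2$ and $h(t)=0$, or $t=2$ and the next state is $2(0,b,c-b)$. On $(1,2]$ one has $w_1\ge0$, $0\le w_0\le w_2$ and $0<2w_2\le v\le3w_2$.
\end{itemize}

({\em The angle map is defined everywhere}) The matrix $L$ is invertible, so it suffices to show that $b<0$ and $b'=0$ imply $c'>0$. In that case $t<2$ and $w_1c=v|b|$, so $c>0$. If $a\le0$, then $c'>0$ by \eqref{eq:F}. If $a>0$, then $h(t)=0$ reads $w_2c=w_0a+w_1|b|$, and therefore
\[
w_1^2|b|<w_1w_2c\le3w_2^2|b|.
\]
This gives $w_1<2w_2$, that is $t>3/2$, and so $w_1/w_0=2t/(t-1)<6$. Hence $w_1a/8<w_0a<w_2c<vc$, and again $c'>0$.

\vspace{0.2cm}
({\em The sink}) The characteristic polynomial of $L$ is $(\lambda-\frac12)(\lambda^2+\frac14\lambda+\frac18)$. The eigenvalue $1/2$ has the unit eigenvector $\p=\frac13(-2,2,1)$, and the other two have modulus $1/\sqrt8$. Near $\p$ one has $I=1$ and $\varPi_g(\s)=L\s/\|L\s\|$. So $\p$ is a sink, with multipliers of modulus $1/\sqrt2$.

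The cone $Q=\{a\le0,\ b\ge0,\ c\ge0\}\setminus\{\mathbf 0\}$ contains $\p$ and is invariant under $L$. The form $-a+b+4c$ is a left eigenvector of $L$ for $1/2$, and it is positive on $Q$. Thus every direction in $Q$ is attracted by $\p$.

\vspace{0.2cm}
({\em Every nonzero orbit enters $Q$}) Consider first the half-plane $H=\{a=0,\ b<0\}$, with the slope $r=c/|b|$. If $r\le0$, then $h<0$ on $[1,2)$, so $t=2$ and the next state lies in $H$ with slope $r+1$. If $r>0$, then $t<2$, $r=w_1/w_2$, and
\[
b'=(w_2r^2-v)|b|,\qquad c'\ge(vr+2w_2)|b|>0 .
\]
If $b'\ge0$, the next state lies in $Q$. If $b'<0$, then $r<\sqrt3$ and $|b'|\le v|b|$, so the next state lies in $H$ with slope at least $r+2w_2/v\ge r+2/3$. Hence every orbit in $H$ enters $Q$ after finitely many steps.

A nonzero point of the plane $a=0$ outside $H\cup Q$ has $b\ge0$ and $c<0$. It is sent to $(-b/2,c,c/4)$ and then, by \eqref{eq:F}, into $H$. Finally, an orbit $(a_j,b_j,c_j)$ that never meets this plane has $b_j\ge0$ for all $j$, and so $(a_1,b_1,c_1)=(-b_0/2,b_1,b_2)\in Q$. With the factor $e^{-t/10}$ restored, $\lambda_\p=-\frac12e^{-1/10}$, and the first assertion is proved.

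\vspace{0.2cm}
({\em Instability}) Let $\gamma=2e^{-1/5}>1$. For every integer $N\ge1$, the first $N$ steps from $(0,-1,-N)$ have $I=2$, and
\[
g^N(0,-1,-N)=\gamma^N(0,-1,0).
\]
The amplification $\gamma^N/\sqrt{1+N^2}$ is unbounded. By scaling, solutions without delayed steps that start arbitrarily close to $\Az$ reach $\|\x\|=1$, so $\Az$ is not stable.

For the limiting direction $\z=(0,0,-1)$, the error vanishes at $t=1$ and $t=2$ and is negative in between. So $I(\z)=1$, but $\tau=2$ is also admissible, and it leads to $\gamma\z$. Repeating this delayed step gives unbounded solutions from all positive multiples of $\z$. Thus Condition B fails and $\Az$ is not attractive. $\Box$
\end{proof}

\section{Conclusions}

The eigenvalue criterion of Ba\~nos and Barreiro has a short proof once all admissible reset intervals are taken into account, because sequences of resets are then closed under limits. If every direction is attracted by a periodic orbit and Assumption A holds, asymptotic stability is equivalent to the eigenvalue test together with Condition B. No regularity of the angle map is involved. Condition B cannot be removed, even for a Hurwitz base system with a globally attracting sink: a cycle of delayed resets is not seen among the periodic orbits of the angle map, yet undelayed solutions can follow it for an arbitrarily long time.

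\end{document}
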